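\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{problem}{Problem}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\vs}{\varsigma}
\newcommand{\ve}{\varepsilon}
\newcommand{\one}{\mathbf 1}

\title{\bf The fastest gait of an acceleration-limited snake robot\\ at small amplitude}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the fastest gait of the standard simplified snake robot model in continuous time, for every number $N\ge3$ of links. The joints are limited in amplitude and acceleration, the velocity limit is inactive, and the amplitude is sufficiently small relative to the link length at fixed stroke time. The optimum over all motions, periodic or not, is a travelling wave in which every joint has a triangular velocity profile. We prove this by constructing a storage function for which the model is strictly dissipative with respect to this gait. It follows that economic model predictive control (MPC) with horizon $T$, without terminal conditions and re-optimized once per gait period, attains the optimal speed up to $O(T^{-1/2})$. To leading order in the amplitude, the gait is at least 17\% faster than every sinusoidal gait, and for a range of active velocity limits its trapezoidal variant attains at least 97\% of the optimal speed.
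\end{abstract}

\section{Introduction}

Snake robots are usually driven by tracking a sinusoidal body wave, called lateral undulation \cite{Lil}. Nonhoff, K\"ohler, Kohl, Pettersen and Allg\"ower \cite{Non} instead let an economic MPC scheme choose the joint motions so as to maximize the forward velocity. Their simulations produced a faster gait with nearly piecewise linear joint velocities. Their analysis neither identifies the optimal gait nor compares the closed loop with it. The usual tool for this is strict dissipativity, which they considered out of reach for the model. Dissipativity with respect to an optimal periodic orbit is likewise a hypothesis in the general theory, from \cite{MG} to \cite{Sch,Mai}.

Global optimality of gaits is understood when the cost and the constraints are quadratic. The optimal motion is then harmonic and solves an eigenvalue problem \cite{BI,Alo}. Pointwise actuator limits destroy this structure. For three-link swimmers with such limits, strokes have been obtained from numerical optimal control and the maximum principle \cite{GMZ,LWO}. For snakes there are numerical and asymptotic studies of efficient motion \cite{Alb} and further numerical gait synthesis by MPC \cite{Han}. We know of no earlier proof that a gait of a many-link snake is globally optimal under pointwise limits.

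This work gives such a proof for the continuous-time form of the model in \cite{Non}, with any number of links, small amplitude and an inactive velocity limit. The main idea is to write the state of each joint as a convex combination of two points on its time-optimal oscillation. The thrust is affine in the position of each joint, so this reduces dissipativity to an inequality on a torus of phases. The smallness of the amplitude is used only to control the coupling between tangential and normal velocity.

Section 2 describes the model, and Section 3 states the main results. They are proved in Section 4. Section 5 treats sinusoidal gaits and active velocity limits, and Section 6 concludes.

\emph{Notation:} The index $k$ runs over positive odd integers, $\omega=\pi/2$, and $\one=(1,\dots,1)^T$. The space $C^{1,1}$ consists of the functions with Lipschitz gradient. The letters $C$ and $\eta$ denote large and small positive constants that may change between occurrences. We often use
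\[
\sum_{k\ge3}k^{-3}<0.0518,\qquad \sum_{k\ge3}k^{-4}<0.0147,\qquad \sum_{k\ge3}k^{-5}<0.00453 .
\]

\section{Problem Setup}

The robot has $N\ge3$ links of mass $m$ and length $l$, and $n=N-1$ joints. The friction coefficients are $c_n>c_t>0$, and $c_p=(c_n-c_t)/(2l)$. The joint accelerations $\ddot\phi\in\mathbb R^n$ are the inputs. The tangential and normal velocities obey \cite{Lil,Non}
\[
\dot v_t=-\frac{c_t}{m}v_t+\frac{2c_p}{Nm}v_n\one^T\phi-\frac{c_p}{Nm}\phi^TA\bar D\dot\phi,\qquad
\dot v_n=-\frac{c_n}{m}v_n+\frac{2c_p}{Nm}v_t\one^T\phi .
\]
Here $A,D\in\mathbb R^{n\times N}$ add and subtract adjacent entries, and $\bar D=D^T(DD^T)^{-1}$. Hence $(A\bar D)_{ij}=1+\sgn(j-i)-2j/N$. Position and heading do not enter these equations and are omitted. A trajectory is \emph{admissible} if $|\phi_j|\le\phi_{\max}$, $|\dot\phi_j|\le v_{\max}$ and $|\ddot\phi_j|\le u_{\max}$ for all $j$.

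We measure time in units of $t_0=\sqrt{2\phi_{\max}/u_{\max}}$ and put $y=\phi/(2\phi_{\max})$ and $V=Nm(v_t,v_n)^T/(4c_p\phi_{\max}^2)$. The model becomes
\begin{equation}\label{sys}
\dot y=-x,\quad \dot x=u,\quad \dot V=M(y)V+\begin{pmatrix}y^TA\bar Dx\\0\end{pmatrix},\quad
M(y)=\begin{pmatrix}-a_1&\ve\one^Ty\\ \ve\one^Ty&-a_2\end{pmatrix},
\end{equation}
with $|y_j|\le\frac12$, $|u_j|\le1$ and
\[
a_1=\frac{c_tt_0}{m},\qquad a_2=\frac{c_nt_0}{m},\qquad \ve=\frac{2(a_2-a_1)}{N}\,\frac{\phi_{\max}}{l}.
\]
The case $\ve=0$ is the leading order in the amplitude. We always take $n\ve<a_1$, so that the $V$-dynamics are an exponential contraction.

\begin{assumption}\label{ass}
$v_{\max}^2\ge2\phi_{\max}u_{\max}$. Equivalently, the velocity limit allows $|x_j|\le1$.
\end{assumption}

From now on the joints are labelled by $j,l\in\{-J,-J+1,\dots,J\}$, where $J=(n-1)/2$. The symmetric part of $A\bar D$ contributes a total time derivative to \eqref{sys}. The skew part $K$ gives the \emph{thrust} $P=y^TKx$, where
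\[
K_{jl}=\sgn(l-j)-\frac{l-j}{N},\qquad R_j:=\sum_l|K_{jl}|=\frac{3(n-1)}4-\frac{j^2}{N}\ge R_J=\frac n2-\frac1N .
\]

On an admissible trajectory on $[0,T]$, Taylor's formula gives $|y_j|+h|x_j|-h^2/2\le\frac12$ for $t\in[1,T-1]$ and $h\in[0,1]$. As in Landau's inequality \cite{Lan}, take $h=1$ and then $h=|x_j|$. This shows that during $[1,T-1]$ each joint lies in
\[
\Omega=\{(y,x)\in\mathbb R^2:\ 2|y|+x^2\le1\}.
\]
The boundary of $\Omega$ is traced by the Euler spline $E$, defined by $E(s)=(1-s^2)/2$ on $[-1,1]$ and $E(s+2)=-E(s)$. The \emph{Euler gait} with phases $\theta\in(\mathbb R/2\pi\mathbb Z)^n$ is the motion $y_j(t)=E(t+\theta_j/\omega)$, together with the periodic response $V$. Its joint velocities are triangular waves. With $\nu=k\omega$ and $\epsilon_k=\sin\nu=\pm1$, we have $E(s)=\sum_k\rho_k\cos\nu s$, where $\rho_k=2\epsilon_k/\nu^3$. The mean thrust of the gait is therefore $C_0G(\theta)$, with
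\[
C_0=\frac{128}{\pi^5},\qquad G(\theta)=\sum_{j<l}K_{jl}\,g(\theta_l-\theta_j),\qquad g(\vartheta)=\sum_k\frac{\sin k\vartheta}{k^5}.
\]

\section{Optimal gait and economic MPC scheme}

We write $\chi=(y,x,V)$ for the state.

\begin{theorem}\label{main}
Let $N\ge3$ and let Assumption \ref{ass} hold. Up to a common shift, $G$ has a unique maximizer $\theta^*$. It can be chosen with $\theta^*_{-j}=-\theta^*_j$ and $-\pi<\theta^*_{-J}<\dots<\theta^*_J<\pi$.

There is $\ve_0=\ve_0(N,a_1,a_2)>0$ such that for $0\le\ve\le\ve_0$ the following holds. There are an Euler gait, with orbit $\Pi$ and mean speed $\bar V$, a Lipschitz function $S$ on $\Omega^n\times\mathbb R^2$, and $\eta>0$ such that
\begin{equation}\label{diss}
V_1-\bar V\le\frac{d}{dt}S(\chi)-\eta\min\{1,\dist(\chi,\Pi)^2\}
\end{equation}
almost everywhere along every admissible trajectory in $\Omega^n\times\mathbb R^2$. The phases of this gait equal $\theta^*$ for $\ve=0$ and tend to $\theta^*$ as $\ve\to0$. Moreover, $a_1\bar V=C_0G(\theta^*)+O(\ve^2)$.
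\end{theorem}

Integrating \eqref{diss} from $t=1$ shows that no admissible motion has a long-run mean speed above $\bar V$. It also shows that every motion attaining $\bar V$ approaches $\Pi$ in time average. In physical units, the optimal gait has period $4t_0$ and speed
\[
\frac{512}{\pi^5}\,\frac{c_p\,\phi_{\max}^2}{Nc_t\,t_0}\,G(\theta^*)\,\bigl(1+O(\ve^2)\bigr).
\]

The MPC problem of \cite{Non} reads as follows in continuous time.

\begin{problem}\label{mpc}
Given $\chi(0)$, maximize $\int_0^TV_1\,dt$ over the admissible trajectories of \eqref{sys} on $[0,T]$.
\end{problem}

Following the multi-step idea of M\"uller and Gr\"une \cite{MG}, we apply an optimal input for $4$ time units and then solve the problem again. This interval is determined by the actuator limits. Neither the waveform nor the phases are supplied to the controller.

\begin{theorem}\label{loop}
Under the hypotheses of Theorem \ref{main}, let $\ve\le\ve_0$, $\chi(0)\in\Omega^n\times\mathbb R^2$ and $T\ge8$. Then the scheme is recursively feasible. There is $C$, independent of $T$, such that the closed loop satisfies
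\[
\liminf_{t\to\infty}\frac1t\int_0^tV_1\ge\bar V-\frac{C}{\sqrt T},\qquad
\limsup_{t\to\infty}\frac1t\int_0^t\dist(\chi,\Pi)^2\le\frac{C}{\sqrt T}.
\]
\end{theorem}

\section{Analysis of the gait and of the closed loop}

\subsection{Optimal phases}

The matrix $H=-iK$ is Hermitian, and its spectrum is symmetric about $0$. For $z_j=e^{i\theta_j}$, the term $k=1$ of $2G(\theta)$ is $z^*Hz$. Extend any $z\in\mathbb C^n$ to a step function on $[-\frac n2,\frac n2]$, and put
\[
\mu=\frac1N\sum_jz_j,\qquad \xi(r)=-i\int_{-n/2}^{n/2}\Bigl(\sgn(r'-r)-\frac{r'-r}{N}\Bigr)z(r')\,dr'.
\]
Then $\xi_j:=\xi(j)=(Hz)_j$, and
\begin{equation}\label{xi}
\xi'=i(2z-\mu),\qquad \xi(\pm\tfrac n2)=\pm\frac{i(n+2)\mu}{2}+\frac iN\sum_llz_l,\qquad \sum_j\xi_j=-\frac{i(n+2)}{N}\sum_llz_l .
\end{equation}

\begin{lemma}\label{spec}
The second largest eigenvalue of $H$ is at most $n/5-1/n$.
\end{lemma}

\begin{proof}
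For $n=2,3$ it equals $-2/3$ and $0$. In general, let $Hz=z\cot\gamma$ with $0<\gamma<\pi/2$. The relation $\xi_{j+1}-\xi_j=i(z_j+z_{j+1}-\mu)$ gives $z_j=\mu/2+ce^{2i\gamma j}$, with $(n+2)\mu=2c\sin n\gamma/\sin\gamma$. So the eigenvalue is simple. By \eqref{xi}, $\xi(\frac n2)+\xi(-\frac n2)=-\frac2{n+2}\sum_j\xi_j$, which yields
\[
-\tan n\gamma=\frac{(n+2)^2}{3n+4}\tan\gamma .
\]
By signs and monotonicity, at most one root has $n\gamma\le3\pi/2$. For $n=4,5$ the resulting bound $\cot(3\pi/2n)$ suffices. For $n\ge6$ there is no root with $3\pi/2<n\gamma\le5$: the left side is at least $3.38$, and the right side is at most $\frac{64}{22}\tan\frac56<3.21$. Finally, $\cot(5/n)\le n/5-1/n$.
\end{proof}

The next lemma produces a critical point at which every joint contributes a definite share of the thrust.

\begin{lemma}\label{field}
$G$ has a critical point $\theta^*$ that is odd and strictly increasing in $j$, with $\theta_J^*<\pi$. For $z_j=e^{i\theta_j^*}$, write $(Hz)_j=(d_j+iq_j)z_j$ with $d_j,q_j$ real. Then $d_j\ge0.49R_j$ and $|q_j|\le0.03\,d_j$. For $n=2$ and $n=3$, the factor $0.49$ can be replaced by $0.85$ and $0.77$, respectively.
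\end{lemma}

\begin{proof}
Let $\theta=\theta^*$ maximize $G$ over the odd nondecreasing vectors with $\theta_J\le\pi$. For every phase vector, $2G$ differs from $z^*Hz$ by at most $0.00453\sum_jR_j$, and $\sum_jR_j=\frac23n(n-1)$. At odd vectors $\partial_{-j}G=-\partial_jG$, so an interior maximizer is a critical point. At a critical point,
\begin{equation}\label{q}
q_j=\sum_lK_{jl}\,h'(\theta_l-\theta_j),\qquad h:=g-\sin,
\end{equation}
so $|q_j|\le0.0147R_j$. The bound on $q_j$ thus follows from the bound on $d_j$.

For $n\le3$, $G$ vanishes on the boundary. Comparison with the phases $\pi j/3$ gives $\sum d_j\ge0.8569\sum R_j$. Each pair of joints contributes the same nonnegative term to two of the numbers $R_j-d_j$. Hence $R_j-d_j\le\frac12\sum_l(R_l-d_l)$, and the claims follow. Now let $n\ge4$.

\emph{Step 1: the sum of the $d_j$.} For the phases $2\gamma j$ with $\gamma=2/(n+\frac12)\le\frac49$, summation by parts gives
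\[
\frac{z^*Hz}{n}=\cot\gamma-\frac{\sin^22-\sin^2(\gamma/2)}{4-\gamma^2/4}\,\frac{\gamma^2}{\sin^3\gamma}
\ge\frac1\gamma-0.34\gamma-\frac{0.2068(1+0.54\gamma^2)}{\gamma}\ge0.3966n-0.003 .
\]
Comparison with these phases shows that $\sum_jd_j\ge0.39n^2$ at the maximizer.

\emph{Step 2: the maximizer is interior.} The number $\mu$ is real. The function $Y=\im\xi$ is odd, $Y'=2\cos\theta-\mu$, and $Y(\frac n2)=(n+2)\mu/2$. Since $K$ is skew, $\sum d_j=2\int Y\sin\theta$. The function $Y_0=Y-\mu(n+2)r/n$ vanishes at $0$ and $\pm\frac n2$, so Wirtinger's inequality gives $\|Y_0\|_2\le\frac n\pi\|\cos\theta\|_2$. Therefore
\[
0.39n^2\le n^2/\pi+\max\{\mu,0\}\,n(n+2)/2,
\]
and $\mu>0.09$. As $Y$ is concave on $[0,\frac n2]$, it follows that
\begin{equation}\label{Y}
\mu r\le Y(r)\le(2-\mu)r\qquad(0\le r\le n/2).
\end{equation}
Also $\sum_lg'(\theta_l)\ge N\mu-0.0147n>0$. If $\theta_J=\pi$, this implies
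\[
\partial_JG=-(1-J/N)\sum_lg'(\theta_l)-g'(0)<0 .
\]
If $\theta_j=\theta_{j+1}$, then $\partial_{j+1}G-\partial_jG=2g'(0)-\frac1N\sum_lg'(\theta_l-\theta_j)>0$. Thus a maximal block of phases equal to $\pi$ could be improved by lowering its first member. Any other block of at least two equal phases in $[0,\pi)$ could be improved by lowering its first member or raising its last. In each case the mirror joint is moved as well. Hence no constraint is active.

\emph{Step 3: a lower bound for $|\xi_j|$.} At a cell boundary $r$, let $Q_r=\sum_{j<r}q_j$. By \eqref{q}, only pairs separated by $r$ contribute. Their total weight is $(n^2/4-r^2)(n+2)/(2N)$, so
\[
4|Q_r|\le e_0(1-4r^2/n^2),\qquad e_0=0.00735(n^2+n).
\]
Put $F_j=|\xi_j|^2+1-2Q_{j-1/2}-2Q_{j+1/2}$, which is even in $j$. Then $|\xi_j\pm iz_j|^2=F_j+4Q_{j\pm1/2}$, and $\xi_j\pm iz_j=\xi(j\pm\frac12)\pm i\mu/2$ by \eqref{xi}. With $\tau=j^2/n^2\le\frac14$, we obtain
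\begin{equation}\label{F}
F_j-F_{j+1}=2\mu Y(j+\tfrac12),\qquad |\xi_j|^2\ge F_j-1-e_0(1-4\tau).
\end{equation}
We claim that $|\xi_j|^2\ge0.2404R_j^2$. Note that $n(\frac34-\tau)\ge R_j+\frac12$.

First, let $\mu\le0.51$, and put $f_j=\sqrt{F_j+e_0}$. Then $f_j+f_{j+1}\ge2Y(j+\frac12)$, so $0\le f_j-f_{j+1}\le\mu$ for $j\ge0$. Hence $f_j$ is at least the mean of the $f_l$ minus $\mu j^2/n$. By Step 1, this mean is at least $\sqrt{1+(0.39n)^2}$. It follows that $f_j^2-1\ge n^2(0.39-0.51\tau)^2-0.33$, and
\[
|\xi_j|^2\ge n^2\bigl[(0.39-0.51\tau)^2-0.0147+0.0294\tau\bigr]-0.33-0.0147n .
\]
The bracket exceeds $0.2404(\frac34-\tau)^2$ by $0.002175-0.0078\tau+0.0197\tau^2>0$. The claim follows because $0.2404(R_j+\frac14)\ge0.12n>0.33+0.0147n$.

Second, let $\mu\ge0.51$, and put $\kappa=\frac1N\sum_ll\sin\theta_l$. By \eqref{Y}, $0.39n^2\le3N\kappa$, so $\kappa\ge0.13(n-1)$. By \eqref{xi}, $F_J=\kappa^2+\mu^2(n+3)^2/4$. By \eqref{Y} and \eqref{F}, $F_j\ge F_J+\mu^2(J^2-j^2)$. Hence
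\[
|\xi_j|^2\ge n^2(0.1395-0.231\tau)+0.21n-0.35\ge0.2404\,n^2(\tfrac34-\tau)^2 .
\]
This proves the claim. Subtracting $q_j^2$ gives $|d_j|\ge0.49R_j$.

\emph{Step 4: the sign.} We have $d_{-j}=d_j$, and $d_0\ge0$ if $n$ is odd. Suppose that $d_j<0$ for some $j>0$. Then $0\le Y(j)=d_j\sin\theta_j+q_j\cos\theta_j$ gives $\sin\theta_j\le0.03$. Half the second derivative of $G$ along $(\theta_j+t,\theta_{-j}-t)$ is
\[
\sum_lK_{jl}g''(\theta_l-\theta_j)+K_{-j,j}g''(2\theta_j)\ge(0.49-0.0518-0.06-0.0518)R_j>0 .
\]
This contradicts maximality.
\end{proof}

We now show that $\theta^*$ is the global maximizer, with a quantitative gap. For the first harmonic, the matrix $\operatorname{diag}(d)-H$ is the dual certificate known from phase synchronization \cite{BBS}. We correct it for the higher harmonics. For $z\in\mathbb C^n$, put
\[
\zeta_j=e^{-i\theta_j^*}z_j,\qquad \Delta_j(z)=(Hz)_j-(d_j+iq_j)z_j .
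\]

\begin{lemma}\label{gap}
There is a Hermitian form $\mathcal Q(\zeta)$, with $\one$ in its kernel and diagonal entries larger than $0.894d_j$, such that
\begin{itemize}
\item[(i)] $2G(\theta^*)-2G(\theta)\ge\mathcal Q(\zeta)$ if $z_j=e^{i\theta_j}$;
\item[(ii)] $\mathcal Q(\zeta)>0.43\sum_j|\Delta_j(z)|^2/d_j$ for all $\zeta\in\mathbb C^n\setminus\mathbb C\one$.
\end{itemize}
\end{lemma}

\begin{proof}
The identity $e^{ikv}-1-ik\sin v=-(1-\cos v)\bigl(k+2\sum_{r=1}^{k-1}(k-r)e^{irv}\bigr)$ implies
\[
h(\vartheta+v)\le h(\vartheta)+h'(\vartheta)\sin v+0.0518(1-\cos v).
\]
With $\|z\|^2=\sum_jd_j|z_j|^2$, statement (i) therefore holds for
\[
\mathcal Q=\|z\|^2-z^*Hz-2\sum_{j<l}K_{jl}h'(\theta^*_l-\theta^*_j)\im(\bar\zeta_j\zeta_l)-0.0518\sum_{j<l}K_{jl}|\zeta_j-\zeta_l|^2 .
\]
Its kernel contains $\one$ by \eqref{q}, and its diagonal entries are $d_j-0.0518R_j>0.894d_j$.

The operator $\mathcal H=\operatorname{diag}(d)^{-1}H$ is self-adjoint for $\|\cdot\|$ and has a symmetric spectrum. By Lemmas \ref{spec} and \ref{field}, its second eigenvalue is at most $0.817$, and at most $0.75$ if $n\le6$. The vector $e^{i\theta^*}$ has Rayleigh quotient $1$ and relative residual at most $0.03$. Evaluating $(\mathcal H-\lambda_1)(\mathcal H-0.817)\succeq0$ on this vector (Temple's inequality) bounds the largest eigenvalue:
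\begin{equation}\label{top}
\lambda_1\le1+0.03^2/0.183<1.005 .
\end{equation}

Both sides of (ii) are unchanged when a constant is added to $\zeta$. The span of the eigenvectors other than the top one does not contain $e^{i\theta^*}$, so it suffices to take $z$ in this span. There, $L=1-\mathcal H$ has its spectrum in $[0.183,2.03]$, and in $[0.25,2.03]$ if $n\le6$.

The third term of $\mathcal Q$ is a combination, of total weight at most $0.0147$, of conjugates of $H$ by diagonal unitary matrices. Its modulus is thus at most $0.0152\|z\|^2$. The Fej\'er matrix $(1-|j-l|/N)$ is positive semidefinite, so the last sum in $\mathcal Q$ is at most $\sum_j(R_j+1)|\zeta_j|^2$. By Lemma \ref{field}, we get $\mathcal Q\ge\langle z,Lz\rangle-c\|z\|^2$, with $c=0.153$ for $n\ge7$ and $c=0.18$ for $n\le6$. On the other hand,
\[
\sum_j|\Delta_j|^2/d_j\le(\|Lz\|+0.03\|z\|)^2\le1.03\|Lz\|^2+0.031\|z\|^2 .
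\]
The concave function $\ell-0.43(1.03\ell^2+0.031)$ exceeds $0.154$, $0.2$ and $0.19$ at $\ell=0.183$, $0.25$ and $2.03$, respectively. This proves (ii).
\end{proof}

\subsection{Storage function}

For $(y,x)\in\Omega$ with $|x|<1$, put $\vs=1-x^2$ and $w=2y/\vs\in[-1,1]$. Let $s\in\mathbb R/4\mathbb Z$ be a random variable equal to $s^+=x$ or $s^-=2-x$, with probabilities $(1\pm w)/2$. Then $-E'(s)=x$ and $\mathbb E\,E(s)=y$. We do this independently for all joints and set $\theta=\omega s$. The expectation $\tilde F=\mathbb EF(s)$ extends a function $F$ on the torus to $\Omega^n$. In particular, $\tilde P=P$.

The distance between $s^+$ and $s^-$ is at most $2\vs$, so $\tilde F$ is Lipschitz if $F$ is. Along a trajectory in $\Omega^n$, the times with $|x_j|=1$ are isolated. At almost all other times, $\dot w=-2x(1-wu)/\vs$. For $F\in C^1$ and $\partial=\sum_j\partial_{s_j}$, the chain rule gives
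\begin{equation}\label{chain}
\frac{d}{dt}\tilde F=\widetilde{\partial F}-\sum_j\sum_\pm\delta_j^\pm\,\mathbb E\bigl[T_jF\big|_{s_j=s_j^\pm}\bigr].
\end{equation}
Here $\delta^\pm=(1\pm w)(1\mp u)/2\ge0$, and $T_j$ acts in the $j$th variable by
\[
TF(s^\pm)=F'(s^\pm)+x\bigl(F(s^+)-F(s^-)\bigr)/\vs .
\]
By the mean value theorem, $|T_jF|\le C\vs_j\|F\|_{C^{1,1}}$. We measure the deviation from an Euler gait by
\[
\mathcal D=\sum_j\delta_j\vs_j,\qquad \delta_j=\delta_j^++\delta_j^-=1-w_ju_j\ge1-|w_j| .
\]

On the torus, $P=\sum_{j<l}K_{jl}\,p(s_j,s_l)$ with $p(s,s')=E'(s)E(s')-E(s)E'(s')$. Define
\[
W(s,s')=\frac14\int_0^4(t-2)\,p(s+t,s'+t)\,dt,\qquad \Lambda=\sum_{j<l}K_{jl}W(s_j,s_l),\qquad B=\tfrac38\,xy(\vs^2-4y^2).
\]
The function $W$ is antisymmetric and $C^1$, and $\partial\Lambda=P-C_0G$. The storage function for the thrust is
\[
S_0=\tilde\Lambda+C_0\sum_jd_jB(y_j,x_j).
\]
By \eqref{chain},
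\begin{equation}\label{U}
\frac{P-\dot S_0}{C_0}=\tilde G+\sum_jU_j,\qquad U_j=\frac1{C_0}\sum_\pm\delta_j^\pm\sum_lK_{jl}\,\mathbb E\,T_1W(s_j^\pm,s_l)-d_j\dot B_j .
\end{equation}

To compute $T_1W$, write $W=\sum_k\rho_k\re(A_k(s)e^{i\nu s'})$. Then $A_k'+i\nu A_k=E'-i\nu E+i\nu\rho_ke^{-i\nu s}$. Moreover, $\int_{-1}^1A_ke^{i\nu s}\,ds=0$, because $W$ has mean zero along diagonals. On $[-1,1]$ the solution is
\[
A_k=-E-\frac2{\nu^2}+\frac{2is}{\nu}+\rho_k\Bigl(\frac52+i\nu s\Bigr)e^{-i\nu s}.
\]
Since $A_k(2-x)=-\overline{A_k(x)}$, we have $TA_k=A_k'+2x\re A_k/\vs$. This gives
\begin{equation}\label{TW}
C_0^{-1}T_1W(x,s')=\omega\sum_k\epsilon_kk^{-4}\re\bigl(iZ_k(x)e^{i\nu s'}\bigr),
\end{equation}
where, with $\sigma=3/(2\nu)$,
\[
Z_k=1-\epsilon_k(\sigma+ix)e^{-i\nu x}+\frac{2ix\,r_k}{\nu\vs},\qquad r_k=1-\epsilon_k\Bigl(x\sin\nu x+\frac{5\cos\nu x}{2\nu}\Bigr).
\]
Note that $\im Z_k=(\vs/\nu)(r_k/\vs)'$ and $Z_k(-x)=\overline{Z_k(x)}$. The value $Z_1(0)=1-3/\pi$ is positive, which is the reason why pausing at the joint limits does not pay. It is also small, so the higher harmonics have to be estimated carefully. We write $X=x^2$.

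\begin{lemma}\label{high}
Let $b=\omega\sum_{k\ge3}k^{-4}|Z_k|$. Then $b/(0.49\vs)\le\bar b(X)$, where $\bar b=0.05882+0.284X$ for $X\le0.36$ and $\bar b=0.1815-0.051X$ for $X>0.36$.
\end{lemma}

\begin{proof}
First, let $0\le x\le0.6$. Put $v=\nu x$, $\varrho=2xr_k/(\nu\vs)$, $\iota=\epsilon_k(\sigma\sin v-x\cos v)$ and $f(v)=\frac32(1-\cos v)-v\sin v$. Then
\[
|Z_k|^2=(1-\epsilon_k\sigma)^2+X+2\epsilon_kf(v)/\nu+\varrho(\varrho+2\iota).
\]
For $k=3$ we have $v<\pi$, so $-f\le v^2/4$ and $\iota\le-x/2$. Also $0\le\varrho\le1.2x$. Hence $|Z_3|^2\le(1+\sigma)^2+3.6X$. For $k\ge5$ we have $|f'|=|\frac12\sin v-v\cos v|\le1.05v$, $|\iota|\le2.05x$ and $|\varrho|\le0.669x$. Hence $|Z_k|^2\le(1-\epsilon_k\sigma)^2+(1.05\nu+4.2)X$, where $1-\epsilon_k\sigma\ge0.809$. Since $b(0)=\pi^5/3072-(\pi-3)/2<0.02882$, we obtain
\[
b\le0.02882+\omega X\Bigl(\frac{1.366}{81}+\sum_{k\ge5}\frac{1.05\nu+4.2}{1.618\,k^4}\Bigr)\le0.02882+0.06X\le\vs\,(0.02882+0.139X).
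\]

Second, let $e=1-x\le0.4$, and now put $v=\nu e$. Then
\[
\re Z_k=1-x\cos v-\sigma\sin v=1-\cos v+(v\cos v-\tfrac32\sin v)/\nu .
\]
This is at least $-v/(2\nu)$. It is at most $1-\cos v$ for $v\le\pi$, and at most $2.05$ for all $v$. Thus $|\re Z_k|\le0.725v$. The function $\nu\vs\im Z_k$ vanishes at $x=1$ and has derivative $\vs r_k''+2r_k$. Here $|r_k''|\le1.006\nu^2$ and $|r_k|\le1.05\nu e\le0.223\nu^2e$. Integration gives
\[
|\im Z_k|\le v\,\frac{1.229-0.335e}{2-e}\le0.685v .
\]
Hence $|Z_k|\le\nu e$ and $b/(0.49\vs)\le0.2609/(1+x)$. The last expression is convex in $X$, and it is below $0.1815-0.051X$ at $X=0.36$ and at $X=1$.
\end{proof}

Put $\psi=\omega x$. The mean of $z_j=e^{i\theta_j}$ is $\tilde z_j=w_j\cos\psi_j+i\sin\psi_j$, and its variance is $(1-w_j^2)\cos^2\psi_j$.

\begin{lemma}\label{joint}
There is $\eta>0$ such that, for all states in $\Omega^n$ with $|x_j|<1$ and all $|u_j|\le1$,
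\[
U_j\le0.447\,d_j(1-w_j^2)\cos^2\psi_j+0.215\,|\Delta_j(\tilde z)|^2/d_j-\eta\,\delta_j\vs_j .
\]
This remains true if $d_j+iq_j$ is replaced in $\Delta_j$ by any sufficiently close number.
\end{lemma}

\begin{proof}
Both sides are affine in $u_j$ and invariant under $(y,x,u)\mapsto-(y,x,u)$. So we may take $u_j=-1$, and we drop the index $j$. Then $\delta^+=1+w$, $\delta^-=0$ and
\[
\dot B=\tfrac38\vs^2(1+w)\bigl[X(3w-1)-\tfrac12\vs w(1-w)\bigr].
\]
Write $\omega Z_1=\vs(\alpha-i\beta)$. By \eqref{TW},
\[
U\le(1+w)\Bigl(-\vs\re\bigl[(\alpha-i\beta)\bigl((d+iq)\tilde z+\Delta\bigr)\bigr]+bR\Bigr)-d\dot B .
\]
Apply Young's inequality to the term with $\Delta$, and use Lemmas \ref{field} and \ref{high}. It then suffices to bound
\begin{align*}
f(w)={}&\beta\sin\psi+w\alpha\cos\psi-0.03\,|\alpha\sin\psi-w\beta\cos\psi|-\bar b-\frac{(1+w)\vs(\alpha^2+\beta^2)}{0.86}\\
&+0.447(1-w)\frac{\cos^2\psi}{\vs}+\tfrac38\vs\bigl[X(3w-1)-\tfrac12\vs w(1-w)\bigr]
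\end{align*}
from below by a positive constant. Such a bound also proves the last assertion, since $\alpha$ and $\beta$ are bounded. With $\lambda=(1+w)/2$ and $f_\pm=f(\pm1)$, convexity of the absolute value gives
\[
f(w)\ge\lambda^2f_++(1-\lambda)^2f_-+\lambda(1-\lambda)\bigl(f_++f_--\tfrac34\vs^2\bigr).
\]
We show that all three coefficients are positive, uniformly in $X$.

The functions $\alpha=(\omega-\frac32\cos\psi-\psi\sin\psi)/\vs$ and $\beta=-(r_1/\vs)'$ are entire in $x$. Their Taylor series are
\begin{align*}
\alpha&=0.070796-0.546054X+0.088120X^2-0.005766X^3+0.000209X^4-\cdots,\\
\beta/x&=0.397701-0.173545X+0.018607X^2-0.000940X^3+0.000028X^4-\cdots .
\end{align*}
For these series, and for those of $\cos\psi$, $\cos\psi/\vs$ and $\sin\psi/x$, the remainder after $X^4$ is at most $3\cdot10^{-5}X^5$ on $[0,1]$. Multiplying out gives
\begin{align*}
\beta\sin\psi+\alpha\cos\psi&\ge0.07079-0.009X+0.25X^2-0.082X^3,\\
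\beta\sin\psi-\alpha\cos\psi&\ge-0.071+1.258X-1.31X^2+0.35X^3,\\
\alpha^2+\beta^2&\le0.005013+0.081X+0.173X^2,\\
|\alpha\sin\psi-\beta\cos\psi|&\le0.4|x|,\qquad \cos^2\psi\ge\vs^2(1-0.468X+0.083X^2).
\end{align*}
In particular, $|\alpha\sin\psi+\beta\cos\psi|\le0.51$. Consequently,
\begin{align*}
f_+&\ge0.05913+0.564X-0.714X^2+0.32X^3-0.012|x|-\bar b,\\
f_-&\ge1.182-2.305X+1.057X^2+0.275X^3-\bar b .
\end{align*}

First, let $X\le0.36$. Then $f_+\ge0.0003-0.012|x|+X(0.28-0.714X+0.32X^2)$. The last bracket is at least $0.21$ for $X\le0.1$ and at least $0.064$ otherwise. In both cases $f_+\ge10^{-4}$. Furthermore, $f_--\frac34\vs^2\ge0.373-1.089X+0.307X^2>0.02$.

Second, let $X>0.36$. Then
\begin{align*}
f_+&\ge-0.1344+0.615X-0.714X^2+0.32X^3,\\
f_-&\ge1.0005-2.254X+1.057X^2+0.275X^3,\\
f_++f_--\tfrac34\vs^2&\ge0.1161-0.139X-0.407X^2+0.595X^3 .
\end{align*}
The first cubic is increasing and exceeds $0.009$ at $0.36$. The other two are convex on $[0.36,1]$. At $X=0.8$ and $X=0.6$, respectively, they exceed $0.014$, with slopes in $[-0.035,0]$ and $[0,0.016]$. Their tangents at these points exceed $0.007$ on the whole interval.
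\end{proof}

\subsection{Dissipativity}

\begin{proof}[Proof of Theorem \ref{main}]
Lemmas \ref{field} and \ref{gap} give the statements on $\theta^*$. Let $|\vartheta|_\circ$ denote the distance of $\vartheta$ from the diagonal of the torus.

\emph{Step 1: the thrust.} By independence, $\mathbb E\mathcal Q(\zeta)$ is the sum of $\mathcal Q(\tilde\zeta)$ and the variances of the $\zeta_j$ weighted by the diagonal entries of $\mathcal Q$. The inequalities in Lemma \ref{gap} for the diagonal and in (ii) are strict. Summing Lemma \ref{joint} over $j$ therefore gives
\[
\sum_jU_j\le\tfrac12(1-\eta)\,\mathbb E\mathcal Q(\zeta)-\eta\mathcal D .
\]
For unimodular $\zeta$ we have $\mathcal Q(\zeta)\ge\eta|\theta-\theta^*|_\circ^2$. By Lemma \ref{gap}(i), the inequality
\begin{equation}\label{key}
\tilde\Gamma+\sum_jU_j\le\Gamma(\theta')-\eta\bigl(\mathcal D+\mathbb E|\theta-\theta'|_\circ^2\bigr)
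\end{equation}
holds for $\Gamma=G$ and $\theta'=\theta^*$.

\emph{Step 2: robustness.} We show that \eqref{key} holds with a uniform $\eta$ whenever $\Gamma$ is invariant under common shifts and is sufficiently close to $G$ in $C^{1,1}$. Here $\theta'$ is a maximizer of $\Gamma$, which can be chosen close to $\theta^*$. The function
\[
\vartheta\mapsto\Gamma(\theta')-\Gamma(\theta'+\vartheta)-G(\theta^*)+G(\theta^*+\vartheta)
\]
is small in $C^{1,1}$, because $G\in C^2$. It vanishes on the diagonal together with its gradient. Hence Lemma \ref{gap}(i) holds for $\Gamma$, with $\zeta_j=e^{-i\theta'_j}z_j$ and up to a factor close to $1$. In $\Delta_j$, replace $d_j+iq_j$ by $e^{-i\theta_j'}(He^{i\theta'})_j$. The right side of Lemma \ref{gap}(ii) then changes little as a form in $\zeta$, and it still vanishes on constants. So (ii) persists, as does Lemma \ref{joint}, and Step 1 applies.

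\emph{Step 3: the coupling.} Let $V^\circ(s)$ be the value of $V$ on the Euler gait through the point $s$ of the torus. It is the variation-of-constants integral over the past of that gait, and it satisfies $\partial V^\circ=MV^\circ+(y^TA\bar Dx,0)^T$. The kernel of the integral and its first two derivatives in $s$ decay exponentially. Differentiating the forcing twice produces bounded terms, and terms linear in the periodic measure $E'''$, which are integrated in time. Thus $V^\circ$ is bounded in $C^{1,1}$ uniformly for small $\ve$. The second row of \eqref{sys} gives $\|V^\circ_2\|_{C^{1,1}}=O(\ve)$.

The covariance of $E(s_j)$ and $V^\circ$ is $O((1-w_j^2)\vs_j)=O(\mathcal D)$. By \eqref{chain}, the error $e=V-\tilde V^\circ$ therefore satisfies $\dot e=M(y)e+O(\mathcal D)$, and so
\begin{equation}\label{err}
0\le-\frac{d}{dt}|e|-\frac{a_1}{2}|e|+C\mathcal D .
\end{equation}
Let $\Psi=\ve V_2^\circ\sum_jE(s_j)$, and let $\bar\Psi$ be its mean along diagonals. As in the definition of $W$, write $\Psi=\bar\Psi+\partial\Lambda_1$. Both $\bar\Psi$ and $\Lambda_1$ are $O(\ve^2)$ in $C^{1,1}$. Put $\Gamma=G+\bar\Psi/C_0$. Then $C_0\Gamma(\theta)/a_1$ is exactly the mean speed of the Euler gait with phases $\theta$. The first row of \eqref{sys}, together with \eqref{chain} and \eqref{U}, gives
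\[
a_1V_1\le\frac{d}{dt}\Bigl(S_0+\tilde\Lambda_1-V_1-\tfrac12y^TA\bar Dy\Bigr)+C_0\Bigl(\tilde\Gamma+\sum_jU_j\Bigr)+C\ve(|e|+\mathcal D).
\]
Insert \eqref{key} and add a small fixed multiple of \eqref{err}. For small $\ve$ we obtain
\[
V_1-\bar V\le\dot S-\eta\bigl(\mathcal D+\mathbb E|\theta-\theta'|_\circ^2+|e|\bigr),\qquad \bar V=C_0\Gamma(\theta')/a_1,
\]
with a Lipschitz function $S$. Let $\Pi$ be the orbit of the gait with phases $\theta'$. A most likely value $\hat s$ of $s$ has probability at least $2^{-n}$. The state of the Euler gait at $\hat s$ is within $C\sum_j(1-|w_j|)\vs_j+|e|\le C\mathcal D+|e|$ of $\chi$, and within $C|\omega\hat s-\theta'|_\circ$ of $\Pi$. This proves \eqref{diss}.
\end{proof}

\subsection{Performance guarantees}

The argument inserts one gait period into an optimal trajectory, as in \cite{MG}. The optimal orbit saturates the input, so we construct the inserted motion directly instead of assuming local controllability.

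\begin{proof}[Proof of Theorem \ref{loop}]
Each point of $\Omega$ has $2|y|+x^2=r^2$ for some $r\le1$. For $r>0$ it lies on the admissible oscillation $r^2E(t/r)$, which has period $4r$. For $r=0$ it is a rest point. So Problem \ref{mpc} is feasible on $\Omega^n\times\mathbb R^2$, and a maximizer exists by compactness. Its joint state at time $4$ is again in $\Omega^n$, which proves recursive feasibility. By contraction, all states considered below lie in a bounded set that is independent of $T$.

Let $J_T(\chi)$ be the optimal value. In bounded time, each joint can be brought to rest at $y_j=\frac12$ and then started with the phase required by $\Pi$. Hence $J_T\ge\bar VT-C$. Integrating \eqref{diss} over $[1,T-1]$ shows that, for $T\ge4$, an optimal trajectory is within $C/\sqrt T$ of $\Pi$ at some time in this interval.

At that time, insert one oscillation of each joint, including a rest of length $4(1-r)$ at a turning point. After $4$ time units every joint is back in the same state. The inserted motion stays within $C/\sqrt T$ of a motion along $\Pi$. It therefore covers a distance of at least $4\bar V-C/\sqrt T$ and changes $V$ by at most $C/\sqrt T$. This change decays exponentially once the old input is resumed. Thus
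\[
J_{T+4}\ge J_T+4\bar V-C/\sqrt T .
\]
For the closed-loop states $\chi_i=\chi(4i)$, the principle of optimality now gives
\[
\int_{4i}^{4i+4}V_1\,dt=J_T(\chi_i)-J_{T-4}(\chi_{i+1})\ge J_T(\chi_i)-J_T(\chi_{i+1})+4\bar V-C/\sqrt T .
\]
Summation yields the first estimate. The second follows from the first and \eqref{diss}.
\end{proof}

\section{Comparison of gaits}

In this section $\ve=0$, so the long-run mean speed is proportional to the mean thrust.

\subsection{Euler gait vs.\ lateral undulation}

Let $G_1$ be the maximum of $\sum_{j<l}K_{jl}\sin(\theta_l-\theta_j)$. An admissible sinusoidal gait of frequency $\varpi$ has amplitudes at most $\min\{\frac12,\varpi^{-2}\}$. Its mean thrust is affine in each signed amplitude. It is therefore at most $\varpi\min\{\frac12,\varpi^{-2}\}^2G_1\le\frac{\sqrt2}4G_1$. Under Assumption \ref{ass}, the optimal Euler gait has mean thrust at least $C_0(1-0.00453)G_1$, which is more than $1.17$ times as large. No choice of frequency, amplitudes and phases of lateral undulation closes this gap.

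\subsection{Active velocity limit}

The limits used in the simulations of \cite{Non} have $v_{\max}^2\approx1.004\,\phi_{\max}u_{\max}$, so they violate Assumption \ref{ass}. In this range we prove near-optimality only.

\begin{proposition}
Let $\ve=0$, $N\ge3$ and $\phi_{\max}u_{\max}\le v_{\max}^2\le2\phi_{\max}u_{\max}$. Let every joint oscillate time-optimally between $\pm\phi_{\max}$, with a trapezoidal velocity profile and the phases $\theta^*$. This gait attains at least $97\%$ of the long-run mean speed of any admissible motion.
\end{proposition}

\begin{proof}
Choose units with $u_{\max}=v_{\max}=1$, so that $a=\phi_{\max}\in[\frac12,1]$. The gait has frequency $\varpi=\pi/(2a+1)\in[\frac\pi3,\frac\pi2]$ and Fourier coefficients $c_k=4\sin(k\varpi)/(\pi k^3\varpi^2)$. Thus $c_k^2\le\frac43k^{-6}c_1^2$ and $c_1/a=8\sin\varpi/(\pi\varpi(\pi-\varpi))>1$.

Consider a time-optimal rest-to-rest stroke of half-length $b\le a$. For $b\le\frac12$, the variance of its position is $8b^2/15$ and its mean square velocity is $2b/3$. For $\tau=b+\frac12\ge1$, these quantities are $(\tau^2-1)/3+2/(15\tau)$ and $1-2/(3\tau)$. The mean of $\varpi^2\phi_j^2+\dot\phi_j^2$ over the stroke is largest when its midpoint is $a-b$. Call this value $\Phi(b)$. The formulas show that $\Phi$ is $C^1$ and convex. Moreover,
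\[
\Phi(0)=\varpi^2a^2\le\varpi^2c_1^2\le\Phi(a)=\frac{\varpi^2}{2}\sum_k(1+k^2)c_k^2\le1.011\,\varpi^2c_1^2 .
\]
Hence $\Phi\le\Phi(a)$ on $[0,a]$. On an arbitrary monotone rest-to-rest stroke,
\[
\int\bigl(\varpi^2\phi_j^2+\dot\phi_j^2-\Phi(a)\bigr)dt=\int\Bigl(|\dot\phi_j|-\frac{\Phi(a)-\varpi^2\phi_j^2}{|\dot\phi_j|}\Bigr)|d\phi_j| .
\]
The right side increases with the speed at each position. It is thus largest for the time-optimal stroke, where it is nonpositive. Times of rest also contribute nonpositively, and the two incomplete strokes of a finite trajectory contribute at most $4a$. So the long-run mean of $\varpi^2\phi_j^2+\dot\phi_j^2$ is at most $\Phi(a)$.

The thrust $-\phi^TK\dot\phi$ equals $z^*Hz/(2\varpi)$ with $z=\varpi\phi-i\dot\phi$. Put $\Theta=\frac12\varpi c_1^2\sum_jd_j$. By \eqref{top}, the long-run mean thrust of any admissible motion is at most $1.005\cdot1.011\,\Theta$. For the stated gait, the first harmonic contributes $\Theta$. The other harmonics contribute at least $-\frac43\cdot0.00453\cdot1.005\,\Theta$. The ratio exceeds $0.97$.
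\end{proof}

\section{Conclusion}

For small amplitude and an inactive velocity limit, we identified the fastest gait of the continuous-time snake robot model for every number of links, and we proved strict dissipativity with respect to it. In this regime, piecewise linear joint velocities like those observed in \cite{Non} are exactly optimal. Economic MPC re-optimized once per period approaches this gait in time average as the horizon grows.

The threshold $\ve_0$ is not quantified, and the results do not cover the discretized one-step scheme of \cite{Non}. The exact optimum under an active velocity limit also remains open.

\begin{thebibliography}{99}
\bibitem{Lil} P. Liljeb\"ack, K. Y. Pettersen, \O. Stavdahl, and J. T. Gravdahl, \emph{Snake Robots: Modelling, Mechatronics, and Control}. Springer, 2013.
\bibitem{Non} M. Nonhoff, P. N. K\"ohler, A. M. Kohl, K. Y. Pettersen, and F. Allg\"ower, ``Economic model predictive control for snake robot locomotion,'' \emph{Proc. IEEE Conf. Decision and Control}, 2019.
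\bibitem{MG} M. A. M\"uller and L. Gr\"une, ``Economic model predictive control without terminal constraints for optimal periodic behavior,'' \emph{Automatica}, vol. 70, 2016.
\bibitem{Sch} L. Schwenkel, A. Hadorn, M. A. M\"uller, and F. Allg\"ower, ``Linearly discounted economic MPC without terminal conditions for periodic optimal operation,'' arXiv:2205.03118.
\bibitem{Mai} J. Mair, L. Schwenkel, M. A. M\"uller, and F. Allg\"ower, ``On stability and non-averaged performance of economic MPC with terminal conditions for optimal periodic operation,'' arXiv:2604.12840.
\bibitem{BI} J. Blair and T. Iwasaki, ``Optimal gaits for mechanical rectifier systems,'' \emph{IEEE Trans. Automatic Control}, vol. 56, 2011.
\bibitem{Alo} F. Alouges, A. DeSimone, L. Giraldi, Y. Or, and O. Wiezel, ``Energy-optimal strokes for multi-link microswimmers: Purcell's loops and Taylor's waves reconciled,'' \emph{New J. Phys.}, vol. 21, 2019.
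\bibitem{GMZ} L. Giraldi, P. Martinon, and M. Zoppello, ``Optimal design of Purcell's three-link swimmer,'' \emph{Phys. Rev. E}, vol. 91, 023012, 2015.
\bibitem{LWO} N. Berkovich Lahav, O. Wiezel, and Y. Or, ``Optimal control of a swimming robot based on Purcell's microswimmer model,'' arXiv:2608.17455.
\bibitem{Alb} S. Alben, ``Optimizing snake locomotion in the plane,'' Parts I and II, arXiv:1304.4479 and arXiv:1304.4485.
\bibitem{Han} E. Hannigan et al., ``Automatic snake gait generation using model predictive control,'' arXiv:1909.11204.
\bibitem{Lan} E. Landau, ``Einige Ungleichungen f\"ur zweimal differentiierbare Funktionen,'' \emph{Proc. London Math. Soc.} (2), vol. 13, 1914.
\bibitem{BBS} A. S. Bandeira, N. Boumal, and A. Singer, ``Tightness of the maximum likelihood semidefinite relaxation for angular synchronization,'' \emph{Math. Program.}, vol. 163, 2017.
\end{thebibliography}

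\end{document}
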